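# PRIOR CORRECTION IN RLVR: CONVERGENCE FROM A SINGLE CONTRACTION INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In reinforcement learning with verifiable rewards (RLVR), a policy can become more accurate without spreading its probability over the available correct solutions. Prior correction addresses this by rewarding rare correct reasoning modes more strongly. Its central guarantee is that the exact mode-level dynamics converge to the uniform distribution on the correct modes. The existing proof establishes an invariant region, eliminates the incorrect modes, and then equalizes the correct modes by contradiction. We replace these stages with one scalar inequality: if $\rho_t$ is the least probability among the $K$ correct modes, then $1/(K\rho_t)-1$ contracts at every step. The proof consists of one derivative and one sum. It gives the theorem under its original hypotheses, together with an explicit exponential rate in the cumulative reward signal.

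## 1 INTRODUCTION

A binary verifier gives the same score to every correct solution. An exact KL-regularized update therefore multiplies the probabilities of all correct reasoning modes by a common factor, and their ratios never change. Anonymous (n.d.) calls this *prior locking* and proposes to scale each mode's reward by a decreasing function of its current probability. The main convergence result of that paper, Theorem 3.3, shows that the corrected dynamics approach the uniform distribution on the correct modes, even when the reward signals vary over time.

The original proof treats this conclusion as two separate limits. One family of log-ratios shows that incorrect modes disappear. Another log-ratio, analyzed through a monotone limit and a contradiction, shows that correct modes become equal. A preliminary lemma keeps the trajectory in the region where the step-size condition applies.

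In this work, we obtain all three facts from the same estimate. Reserve for each correct mode the probability of the rarest correct mode, and call all remaining probability the *surplus*. After a suitable rescaling, an update leaves the reserved mass unchanged and shrinks the surplus, whether it lies on correct or incorrect modes. The ratio of surplus to reserved mass thus tends to zero, which is the assertion of the theorem.

We make two contributions:

- We give a short, self-contained proof of the full convergence theorem, using a single induction and no auxiliary lemma.
- The same proof gives a finite-time bound, whereas the original statement is asymptotic.

## 2 RELATED WORK

**Prior correction.** The closest work is Anonymous (n.d., Appendix A.3), which contains the only earlier proof of the theorem known to us. We take two ideas from its Lemma A.1: following the least correct-mode probability, and using the step-size condition to make the unnormalized update monotone. Our potential also generalizes the odds of failure, whose reciprocal is used in that paper's proof of prior locking. Our additional step is to bound the derivative of the update from above and sum over all modes. We assume none of that paper's results.

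**Allocation among correct modes.** Rad et al. (2026) use order preservation to analyze winner-take-all behavior in softmax policy-gradient dynamics. Hou et al. (2026) show that KL projection onto a prescribed accuracy retains the initial proportions among correct responses. Lochab et al. (2026) identify the uniform distribution on correct responses as the unique maximizer of a penalized objective. Sinha et al. (2026) study inverse-probability reward scaling under softmax gradient flow. These results concern optima or dynamics different from the discrete iteration considered here.

**Mirror descent and contraction arguments.** The iteration is an entropic mirror step (Beck & Teboulle, 2003). Standard relative-smoothness guarantees (Bauschke et al., 2017; Lu et al., 2018) do not apply as stated: the underlying objective changes with time, need not be concave when incorrect modes are penalized, and has controlled curvature only on part of the simplex. Our argument is closer to Doeblin's method for Markov chains, which splits off a common component and contracts the remainder (see Diaconis & Freedman, 1997). The surplus is the separation distance of Aldous & Diaconis (1987). Passing to a reciprocal is the familiar substitution that linearizes the population recursion of Beverton & Holt (1957).

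## 3 PRIOR CORRECTION AS A CONTRACTION

### 3.1 MODE-LEVEL DYNAMICS

Let $\mathcal M$ be a finite set of modes, and let $\mathcal C^+\subseteq\mathcal M$ consist of the $K\ge1$ correct ones. The target $q^*$ assigns probability $1/K$ to each correct mode and zero to the others. At step $t$, the signal $r_t(m)$ equals $a_t$ on $\mathcal C^+$ and $b_t$ elsewhere. Given an initial distribution $q_0$, a step size $\eta>0$, and a correction function $\phi:(0,1]\to(0,\infty)$, the prior-corrected update is

$$
q_{t+1}=\arg\max_{p}\ \sum_{m:\,q_t(m)>0}p(m)\,r_t(m)\,\phi(q_t(m))-\frac1\eta\,\mathrm{KL}(p\,\|\,q_t). \tag{1}
$$

Here $p$ ranges over distributions supported within the support of $q_t$, since the KL term is infinite otherwise. This is equation 4 of Anonymous (n.d.), where the iterates are written $\bar q_t$.

### 3.2 CONTRACTION OF THE SURPLUS

We measure progress through

$$
\rho_t:=\min_{m\in\mathcal C^+}q_t(m),\qquad V_t:=\frac{1-K\rho_t}{K\rho_t}.
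$$

The reserved mass is $K\rho_t\le1$, the surplus is $1-K\rho_t$, and $V_t$ is their ratio. The surplus vanishes exactly when $q_t=q^*$.

**Theorem 3.1 (Convergence of prior correction, with a rate).** *Let $\phi$ be positive and continuously differentiable with $\phi'<0$, and let $\rho_0>0$. Set*

$$
L_\phi:=\max_{u\in[\rho_0,1]}\{-u\phi'(u)\},\qquad
c_\phi:=\min\Big\{\phi(1/K),\ \min_{u\in[\rho_0,1]}\{-u\phi'(u)\}\Big\}.
$$

*Assume that $a_t>0$, $b_t\le0$, and $\eta a_tL_\phi\le1$ for every $t$. Then $c_\phi>0$ and, for every $T\ge0$,*

$$
\tfrac12\|q_T-q^*\|_1\ \le\ 1-K\rho_T\ \le\ V_0\exp\Big(-c_\phi\,\eta\sum_{t=0}^{T-1}a_t\Big). \tag{2}
$$

*In particular, $q_T\to q^*$ if $\sum_t a_t=\infty$.*

Theorem 3.3 of Anonymous (n.d.) asserts the last conclusion under the conditions $a_t\le a_{\max}$ and $\eta<1/(a_{\max}L_\phi)$, with the other hypotheses unchanged. Those conditions imply ours, so the original theorem follows in full. This includes $K=1$, incorrect modes of zero initial probability, signals $a_t$ that tend to zero, and unbounded penalties $b_t$.

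The complete proof is in Appendix A. It rescales the update so that the rarest correct mode keeps its weight, and then bounds the normalizing constant by

$$
Z\ \le\ \underbrace{K\rho_t}_{\text{reserved mass}}+\ e^{-c_\phi\eta a_t}\underbrace{(1-K\rho_t)}_{\text{surplus}}.
$$

Since $\rho_{t+1}=\rho_t/Z$, this one bound gives both $\rho_{t+1}\ge\rho_t$ and $V_{t+1}\le e^{-c_\phi\eta a_t}V_t$. It removes the original proof's separate limit argument for incorrect modes (equations 35–40 there), its contradiction argument for correct modes (41–46), and its final squeeze (47–50). The largest correct-mode probability never has to be tracked.

**Remark 3.2 (Finite-time coverage).** Take $a_t=1$, $b_t=0$, and $\eta\le1/L_\phi$. By equation 2, every correct mode has probability at least $(1-\epsilon)/K$ once

$$
T\ge\frac{1}{c_\phi\eta}\log\frac{1}{K\rho_0\epsilon}.
$$

The constants $c_\phi$ and $L_\phi$ generally depend on $\rho_0$. For $\phi(u)=1-\log u$, both equal one.

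## 4 CONCLUSION AND DISCUSSION

Prior correction suppresses incorrect modes and balances correct ones for the same reason: the surplus grows more slowly than the probability of the rarest correct mode. Measuring the two effects together reduces the convergence theorem to a scalar contraction and supplies a rate. Appendix B, which the main proof does not use, examines the sharpness of that rate and removes differentiability from the qualitative statement. Our subject is the exact mode-level iteration. The stationarity bounds of Anonymous (n.d., Section 4) for its sampled approximation are separate results, which we do not revisit.

## A PROOF OF THEOREM 3.1

*Proof.* The function $-u\phi'(u)$ is continuous and positive on $[\rho_0,1]$, so $c_\phi>0$.

**Rescaled update.** We argue by induction on $t$, with the hypothesis $\rho_t\ge\rho_0$, which holds at $t=0$. Write $\rho=\rho_t$, $s=\eta a_t$, and $\theta=e^{-c_\phi s}<1$. Define

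$$
w(m):=q_t(m)\exp\big(\eta r_t(m)\phi(q_t(m))-s\phi(\rho)\big),\qquad Z:=\sum_m w(m), \tag{3}
$$

with $w(m)=0$ when $q_t(m)=0$. The objective in equation 1 equals a constant minus $\eta^{-1}\mathrm{KL}(p\,\|\,w/Z)$. Hence $q_{t+1}=w/Z$.

**One-step contraction.** A correct mode of probability $u\in[\rho,1]$ has weight $g(u):=ue^{s(\phi(u)-\phi(\rho))}$. On this interval,

$$
g'(u)=e^{s(\phi(u)-\phi(\rho))}\,\big(1+su\phi'(u)\big)\in[0,\theta], \tag{4}
$$

because the first factor lies in $(0,1]$ and the second lies between $1-sL_\phi\ge0$ and $1-sc_\phi\le\theta$. Since $g(\rho)=\rho$, it follows that $\rho\le g(u)\le\rho+\theta(u-\rho)$.

An incorrect mode of probability $u$ has weight at most $ue^{-s\phi(\rho)}\le\theta u$, because $b_t\le0$ and $\phi(\rho)\ge\phi(1/K)\ge c_\phi$.

The least correct weight is therefore $\rho$, and summing the upper bounds over all modes gives

$$
\rho_{t+1}=\frac{\rho}{Z},\qquad Z\le K\rho+\theta(1-K\rho)\le1. \tag{5}
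$$

Thus $\rho_{t+1}\ge\rho\ge\rho_0$, which continues the induction, and

$$
V_{t+1}=\frac{Z-K\rho}{K\rho}\le\theta V_t=e^{-c_\phi\eta a_t}V_t. \tag{6}
$$

**From contraction to convergence.** Since $q_T$ and $q^*$ both have total mass one,

$$
\tfrac12\|q_T-q^*\|_1=\sum_{m\in\mathcal C^+}\max\{1/K-q_T(m),\,0\}\le1-K\rho_T\le V_T.
$$

Iterating equation 6 proves equation 2, whose right side tends to zero when $\sum_ta_t=\infty$. $\square$

## B ADDITIONAL PROPERTIES AND EXTENSIONS

### B.1 SHARPNESS OF THE EXPONENT

Each of the two entries in the definition of $c_\phi$ occurs as an exact decay exponent. Write $S_T:=\eta\sum_{t<T}a_t$ and $D_T:=\frac12\|q_T-q^*\|_1$.

**Proposition B.1 (Exact exponents).** *Assume the hypotheses of Theorem 3.1 and $S_T\to\infty$.*

1. *If $b_t=0$ for all $t$ and all correct modes start with the same probability $\rho_0<1/K$, then $S_T^{-1}\log D_T\to-\phi(1/K)$.*
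2. *Let $K=2$, $q_0(\mathcal C^+)=1$, $q_0\ne q^*$, and $\phi(u)=A-\lambda\log u$ with $A,\lambda>0$. If $\eta a_t\lambda<1$ for all $t$ and $a_t\to0$, then $S_T^{-1}\log D_T\to-\lambda$.*

*Proof.* In the first case, the correct modes remain equal, so $D_t=K\rho_tV_t$. Equation 3 gives $V_{t+1}=e^{-\eta a_t\phi(\rho_t)}V_t$. Thus $-S_T^{-1}\log(V_T/V_0)$ is a weighted average of the numbers $\phi(\rho_t)$. These converge to $\phi(1/K)$ by Theorem 3.1, and the total weight diverges. Since $K\rho_T\to1$, the claim follows.

In the second case, let $z_t$ be the log-ratio of the two correct probabilities. Then $z_0\neq0$ and $z_{t+1}=(1-\eta a_t\lambda)z_t$. Since $\log(1-\eta a_t\lambda)/(\eta a_t)\to-\lambda$, the same averaging gives $S_T^{-1}\log|z_T|\to-\lambda$. Finally, $D_T=\frac12|\tanh(z_T/2)|\sim|z_T|/4$. $\square$

For a logarithmic correction with two correct modes and at least one incorrect mode, $c_\phi=\min\{\phi(1/2),\lambda\}$ is therefore the largest exponent valid for all admissible initializations and signals.

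### B.2 CONVERGENCE WITHOUT DIFFERENTIABILITY

If no rate is required, the rescaled weights give convergence from monotonicity alone.

**Proposition B.2 (Monotone corrections).** *Let $\phi$ be positive and strictly decreasing, and let $\rho_0>0$. Assume that $a_t>0\ge b_t$, that $\sum_ta_t=\infty$, and that $u\mapsto ue^{\eta a_t\phi(u)}$ is nondecreasing on $[\rho_0,1]$ for every $t$. Then $q_t\to q^*$.*

*Proof.* Let $Z_t$ be the sum of the weights in equation 3. If $\rho_t\ge\rho_0$, the least correct weight is $\rho_t$, and $w(m)\le q_t(m)$ for every mode. By induction, $\rho_{t+1}=\rho_t/Z_t\ge\rho_t$ for all $t$.

Suppose that $x:=\lim_t\rho_t<1/K$. Choose $y\in(x,1/K)$ and put $\delta:=\phi(x)-\phi(y)>0$. The modes that are incorrect or have probability above $y$ carry total mass at least $1-Ky$. Each of them satisfies $w(m)\le e^{-\delta\eta a_t}q_t(m)$. Consequently,

$$
\log\frac{\rho_{t+1}}{\rho_t}=-\log Z_t\ \ge\ 1-Z_t\ \ge\ (1-Ky)\big(1-e^{-\delta\eta a_t}\big).
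$$

The right side has divergent sum, since $1-e^{-z}\ge\frac12\min\{z,1\}$ for $z\ge0$. This contradicts $\rho_t\le1$. Hence $\rho_t\to1/K$, and $\frac12\|q_t-q^*\|_1\le1-K\rho_t\to0$. $\square$
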